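# Optimal polynomial stabilization of regular states for a 1-d heat-wave cascade with nonlinear coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a wave equation driven through its boundary by a controlled heat equation. If the coupling is linear, a state of finite regularity cannot be brought to rest at any polynomial rate. We show that a nondegenerate nonlinear coupling of friction type, analytic near the equilibrium, removes this obstruction, even when the equilibrium is unstable. For $r>3$, and for heat data that are smooth near the coupling point, a state can be driven to zero at the rate $t^{-r/(r+2)}$ if and only if it has $r$ more derivatives than the energy requires, in the Besov sense and including the compatibility conditions. The data may be large, and necessity holds for all $r\ge1$. If the coupling coefficients are affine near the equilibrium, one extra derivative suffices for every rate $t^{-\beta}$ with $\beta<1/5$. The controls are time-dependent and move the energy down the spectrum by parametric resonance.

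## 1 Introduction

We ask how fast a vibrating string can be brought to rest by a control that reaches it only through diffusion. The system is

$$
\left\{\begin{aligned}
&z_t=z_{xx},\qquad z_x(t,0)=0,\qquad z_x(t,1)=u(t),\\
&w_{tt}=w_{xx},\qquad w(t,1)=0,\\
&w_x(t,0)=h(w(t,0))+g(w(t,0))\,z(t,0),
\end{aligned}\right.\tag{1}
$$

for $t>0$ and $0<x<1$. The unknowns are real, and $u\in L^2_{\rm loc}[0,\infty)$ is the control.

For $h\equiv0$ and $g\equiv1$, this is the cascade of Davron, Marx and Lissy [8], which is motivated by the control of earthquakes through fluid injection (see [11]). In that application, the force on a fault is a friction coefficient $\mu$ multiplied by the difference between the normal stress $\mathsf s$ and the fluid pressure $\mathsf p$. If $\mu$ depends on the slip, and if sticking and reversals of the friction force are ignored, the boundary condition is

$$
w_x(t,0)=\mu(w(t,0))\,(\mathsf s-\mathsf p(t,0))-\mu(0)\mathsf s .
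$$

This is (1) with $z=-\mu(0)\mathsf p$, $g=\mu/\mu(0)$ and $h=\mathsf s(\mu-\mu(0))$. The system of [8] corresponds to a constant $\mu$.

The following is in force throughout.

**Assumption 1.1.** The functions $g,h\in C^\infty(\mathbb R)$ are globally Lipschitz and analytic near $0$, with $h(0)=0$, $g(0)=1$ and $g>0$.

We put $a=h'(0)$, $\kappa=g'(0)$ and $\gamma=h''(0)/2$. The coupling is called *nondegenerate* if $a\kappa\ne0$. For the friction law with $\mathsf s>0$, this just means $\mu'(0)\neq0$. When $a<-1$, the linearized wave equation has an exponentially growing mode. We allow this case.

### 1.1 Well-posedness and regularity

The state is $\mathbf Z=(z,w,w_t)$, and the state space is

$$
\mathcal X=L^2(0,1)\times\{w\in H^1(0,1):w(1)=0\}\times L^2(0,1).
$$

We write $\mathbf Z^0=(z^0,w^0,w^1)$, $y(t)=z(t,0)$ and $f(t)=w(t,0)$. The heat equation gives $y\in L^2_{\rm loc}[0,\infty)$. By d'Alembert's formula,

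$$
w(t,x)=F(t-x)-F(t+x-2),\qquad \int_0^1(w_t^2+w_x^2)\,dx=2\int_{t-2}^t|F'|^2, \tag{2}
$$

where the data determine $F$ on $[-2,0]$ up to a constant. Thus $f=F-F(\cdot-2)$, and the coupling condition has the two equivalent forms

$$
f'=-2F'(\cdot-2)-h(f)-g(f)y,\qquad f'=2F'+h(f)+g(f)y. \tag{3}
$$

Solving the first one on successive intervals of length $2$ gives a unique solution $\mathbf Z\in C([0,\infty);\mathcal X)$.

Let $B^r$ denote the Besov space $B^r_{2,\infty}$, so that $H^r\subset B^r\subset H^{r'}$ for $r'<r$. Let $\mathcal X_0$ be the set of states for which the even extension of $z^0$ is $C^\infty$ near $x=0$. Every trajectory lies in $\mathcal X_0$ at positive times.

**Definition 1.2.** Let $r\ge1$. A state $\mathbf Z^0\in\mathcal X_0$ is *$r$-regular* if the solution with $u=0$ satisfies $F\in B^{r+1}(-2,1)$.

This definition includes the compatibility conditions. Here are two examples.

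- If $z^0=0$ and $(w^0,w^1)$ is compactly supported in $(0,1)$, then $\mathbf Z^0$ is $r$-regular exactly when $(w^0,w^1)\in B^{r+1}\times B^r$.
- A state in $\mathcal X_0$ is $1$-regular if $(w^0,w^1)\in H^2\times H^1$, $w^1(1)=0$, and the coupling condition holds at $t=0$.

The control cannot change the regularity of a state.

**Proposition 1.3.** *Let $\mathbf Z^0\in\mathcal X_0$, let $r\geq 1$, and let $u$ be any control. If $\mathbf Z^0$ is $r$-regular, then $F\in B^{r+1}(-2,T)$ for all $T$. Conversely, if $F\in B^{r+1}$ on some interval of length greater than $2$, then $\mathbf Z^0$ is $r$-regular.*

### 1.2 Stabilization

When a heat equation and a wave equation act on each other, the energy may decay polynomially without any control [16]. A cascade has no such mechanism. Lhachemi, Prieur and Trélat [14] studied the controllability of linear cascades with an internal coupling, and their stabilization when the control acts on the wave. For the linear version of (1), approximate controllability is proved in [8], together with null controllability for a class of data whose $k$-th wave coefficient decays like $e^{-c\sqrt k}$. The source of this restriction is that diffusion filters out high frequencies. It also rules out polynomial decay.

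**Proposition 1.4.** *Suppose that $g\equiv1$ and $h(f)=af$. If $\mathbf Z^0\in\mathcal X_0$ and some control gives $\|\mathbf Z(t)\|_{\mathcal X}=O(t^{-\beta})$ with $\beta>0$, then $\mathbf Z^0$ is $r$-regular for every $r$.*

**Remark 1.5.** Theorem 1.6 of [8] states the rate $t^{-1/2}$ for the linear system, on a domain that contains non-smooth states with $z^0=0$. This is incompatible with Proposition 1.4. The coefficient $2/45$ in [8, Lemma 3.13] should be $11/360$, and this correction cancels the term $\alpha^2/72$ on which Step 3 of that proof rests. We make no use of that theorem.

It is well known that a nonlinear term can make up for a defective linearization [7], and that it can carry the effect of low-mode controls to high modes [1]. We use this principle quantitatively. Let $\omega_k$ be the frequencies of the linearized string. Our approach has three ingredients.

1. The gaps $\omega_{k+1}-\omega_k$ stay close to $\pi$. The heat equation therefore transmits a signal at any of these frequencies at a bounded cost.
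2. Since $\kappa\ne0$, such a signal exchanges the modes $k$ and $k+1$. With amplitude $\delta$, this takes a time of order $k/\delta$. Since $a\neq0$, the gaps are distinct for large $k$, so one pair can be addressed at a time.
3. The first $N$ modes can then be emptied from the top down in time $N^2/\delta$. For an $r$-regular state the remainder has norm $N^{-r}$. Taking $\delta=N^{-r}$ gives the time $N^{r+2}$.

Our main result is that this procedure works for the full nonlinear system, and that no other control does better.

**Theorem 1.6.** *Assume that the coupling is nondegenerate. Let $r>3$ and $\mathbf Z^0\in\mathcal X_0$. There is a control $u\in L^2_{\rm loc}[0,\infty)$ such that*

$$
\|\mathbf Z(t)\|_{\mathcal X}=O\big(t^{-r/(r+2)}\big),\qquad t\to\infty,
$$

*if and only if $\mathbf Z^0$ is $r$-regular. In that case $u(t)$ can be chosen to decay at the same rate.*

*If $z^0=0$ and $(w^0,w^1)$ is compactly supported in $(0,1)$, with sufficiently small norm $\varrho$ in $H^{r+1}(\mathbb R)\times H^r(\mathbb R)$, one can achieve*

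$$
\|\mathbf Z(t)\|_{\mathcal X}+|u(t)|\le C\varrho\,(1+\varrho t)^{-r/(r+2)},\qquad t\ge0,
$$

*with $C$ depending only on $g,h,r$.*

Necessity holds in greater generality.

**Theorem 1.7.** *Let $r\ge1$ and $\mathbf Z^0\in\mathcal X_0$. The coupling may be degenerate. If some control gives $\|\mathbf Z(t)\|_{\mathcal X}=O(t^{-r/(r+2)})$, then $\mathbf Z^0$ is $r$-regular.*

When the friction coefficient depends linearly on small slips, we also reach compatible $H^2\times H^1$ data.

**Theorem 1.8.** *Assume that the coupling is nondegenerate and that $g,h$ are affine near $0$. For every $1$-regular state and every $\beta<1/5$, there is a control such that $\|\mathbf Z(t)\|_{\mathcal X}=O(t^{-\beta})$.*

**Remark 1.9.** Our controls follow a schedule and are computed from the past of the trajectory. We do not construct a stationary feedback, and we make no claim of robustness. We also do not determine the optimal exponent for $1\le r\le3$. For the class of states in Theorem 1.8, it lies between $1/5$ and $1/3$.

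Several ideas in the proofs come from elsewhere. Emptying a ladder of states from the top is the method of Law and Eberly [13] in quantum optics, analyzed for a trapped ion in [9]. Selecting one transition by a weak periodic control is standard for bilinear Schrödinger equations [6]. The commutator estimate behind Theorem 1.7 is of the kind used in [4, 5], and we remove quadratic terms by a normal form, as in [15].

The bilinear stabilization of waves goes back to [3], and decay rates under weak observability appear in [2]. In these works the control acts directly on the wave equation. To our knowledge, no exact relation between regularity and attainable decay was known for a nonlinear heat-wave cascade.

Section 2 sets up the modal description of the wave. Section 3 constructs the controls, and Section 4 proves Theorem 1.7. Propositions 1.3 and 1.4 are proved in Appendix A.

## 2 Considerations on the wave component

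### 2.1 Weighted norms

We write $\hat\phi(\xi)=\int e^{-i\xi t}\phi(t)dt$ and $\langle\xi\rangle=(1+\xi^2)^{1/2}$. A *weight* is an even positive function $m$ with $m(0)=1$ and

$$
m(\xi)\le C_0\langle\xi-\xi'\rangle^{C_0}m(\xi').
$$

Constants will depend on $m$ only through $C_0$. We put $m^\pm=\langle\xi\rangle^{\pm1}m$ and $\|\phi\|_m=\|m\hat\phi\|_{L^2}$. The corresponding restriction norm on an interval $I$ is $\|\phi\|_{m,I}$. These norms are only used on intervals of fixed length, most often

$$
I_t=(t-2,t),\qquad J_t=(t-4,t).
$$

We say that $\phi$ *has size $\epsilon$* on a set if $|\phi^{(j)}|\le C_j\epsilon$ there for every $j\ge0$. In that case $\|\phi\|_{m,I}\lesssim\epsilon$ and $\|\phi\psi\|_{m,I}\lesssim\epsilon\|\psi\|_{m,I}$. In particular, estimates on overlapping intervals can be glued by a partition of unity.

Given $r\geq1$, we fix $s=2r+1$ and introduce the bounded weights

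$$
m_M(\xi)=\min(\langle\xi\rangle,M)^s,\qquad M\ge1 .
$$

They share one constant $C_0$, and $m_1=1$. The quantity $M^{-s}\|\phi\|_{m_M^+,I}$ is equivalent to the $K$-functional of the pair $(H^1(I),H^{s+1}(I))$ at $M^{-s}$. Real interpolation therefore gives

$$
\|\phi\|_{B^{r+1}(I)}\asymp\sup_{M\ge1}M^{r-s}\|\phi\|_{m_M^+,I}. \tag{4}
$$

For $m=m_M$ we have $m^+(\xi+\xi')\lesssim m^+(\xi)+m^+(\xi')$. Combine this with Young's inequality, the bound $\|\hat\phi\|_{L^1}\lesssim\|\phi\|_{H^1}$, and an extension operator common to $H^1(I)$ and $H^{s+1}(I)$. We obtain, uniformly in $M$,

$$
\|\phi\psi\|_{m^+,I}\lesssim\|\phi\|_{m^+,I}\|\psi\|_{H^1(I)}+\|\phi\|_{H^1(I)}\|\psi\|_{m^+,I}. \tag{5}
$$

Consequently $\|\phi^j\|_{m^+,I}\le C^j\|\phi\|_{H^1(I)}^{j-1}\|\phi\|_{m^+,I}$. Convergent power series can thus be estimated term by term when $\phi$ is small in $H^1$.

### 2.2 Modes

The wave component of (1) solves the linear problem

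$$
w_{tt}=w_{xx},\qquad w_x(t,0)=aw(t,0)+R(t),\qquad w(t,1)=0, \tag{6}
$$

with $R=y+Q$, where

$$
Q=h(f)-af+(g(f)-1)y=\kappa yf+\gamma f^2+O(f^3)+y\,O(f^2). \tag{7}
$$

For any function $F$, formula (2) defines a solution of (6) with input

$$
R=\mathcal DF:=-F'-F'(\cdot-2)-a\big(F-F(\cdot-2)\big).
$$

Let $(\phi_k)_{k\ge0}$ be the real orthonormal eigenfunctions of $-\partial_{xx}$ with $\phi'(0)=a\phi(0)$ and $\phi(1)=0$. Denote the eigenvalues by $\omega_0^2<\omega_1^2<\cdots$; the first may be nonpositive. For large $k$, the function $\phi_k$ is proportional to $\sin\omega_k(1-x)$, and $\omega_k=\omega(k)$, where

$$
\omega(x)-\arctan\frac a{\omega(x)}=\pi\Big(x+\frac12\Big).
$$

Moreover $\phi_k(0)^2\to2$. We choose the signs of the $\phi_k$ and fix $K\ge1$ so that

$$
\Big|\omega_k-\pi\Big(k+\frac12\Big)\Big|\le\frac1{10},\qquad b_k:=\frac{\phi_k(0)}{\sqrt{2\omega_k}}\asymp k^{-1/2},\qquad k\ge K. \tag{8}
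$$

Put $\Omega_k=\omega_{k+1}-\omega_k$ and

$$
\sigma_k=-i\kappa\Omega_k(1+e^{-2i\Omega_k})+(2\gamma-a\kappa)(1-e^{-2i\Omega_k}).
$$

This number is defined so that $\kappa\mathcal Dq+2\gamma(q-q(\cdot-2))=\sigma_kq$ for $q=e^{i\Omega_kt}$. We have $\sigma_k\to-2\pi i\kappa$. If $a\ne0$, differentiating the equation for $\omega$ gives $\omega''(x)\sim2a/(\pi x^3)$. In the nondegenerate case we may therefore enlarge $K$ so that

$$
|\sigma_n|\asymp1,\qquad|\Omega_j-\Omega_n|\gtrsim|j^{-2}-n^{-2}|\ge\frac{j+n}{j^2n^2},\qquad j,n\ge K,\quad j\ne n. \tag{9}
$$

The modes $k<K$ are called *low* and the others *high*. We split $f=f_{\rm lo}+f_{\rm hi}$ accordingly. The coefficients $w_k=\int_0^1 w\phi_k$ of a solution of (6) satisfy $w_k''+\omega_k^2w_k=-\phi_k(0)R$. For $k\ge K$, put $c_k=(\omega_kw_k-iw_k')/\sqrt{2\omega_k}$. Then

$$
c_k'=i\omega_kc_k+ib_kR,\qquad f_{\rm hi}=2\operatorname{Re}\sum_{k\ge K}b_kc_k. \tag{10}
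$$

Let $G=G_{\rm lo}+G_{\rm hi}$ be the response of $f$ to a Dirac mass $R$ at time $0$. Solving $\mathcal DF=R$ step by step shows that $G$ is piecewise smooth. So are the finite sum $G_{\rm lo}$ and the difference $G_{\rm hi}$. After truncation to a bounded interval, their Fourier transforms are $O(\langle\xi\rangle^{-1})$. Convolution with them thus gains one derivative, locally in time.

### 2.3 Averaged amplitudes

Because of the boundary input, the $c_k$ decay slowly even for smooth solutions. We remedy this by averaging in time. Fix $\chi\ge0$ of Gevrey order $3/2$, supported in $[1/4,3/4]$ and of integral $1$. Let $X(t)=\int_{-\infty}^t\chi$. Define

$$
d_k(t)=\int\chi(t-\tau)e^{-i\omega_k\tau}c_k(\tau)\,d\tau,\qquad k\ge K.
$$

For sequences we use the notation

$$
|d|_m^2=\sum_{k\ge K}\omega_km(\omega_k)^2|d_k|^2,\qquad(\mathcal Sd)(\tau)=2\operatorname{Re}\sum_{k\ge K}b_kd_ke^{i\omega_k\tau}.
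$$

The associated scalar product is $\langle\cdot,\cdot\rangle_m$. For $m=1$ we simply write $|d|$; this is the energy norm. By (10),

$$
d'(t)=\mathcal F_tR,\qquad\text{where}\quad(\mathcal F_t\phi)_k=ib_k\int\chi(t-\tau)e^{-i\omega_k\tau}\phi(\tau)\,d\tau. \tag{11}
$$

Let $\tilde\chi$ be a real Schwartz function whose Fourier transform equals $\hat\chi(\xi)/(i\xi)$ for $|\xi|\ge1$ and vanishes for $|\xi|\le1/2$. Define $\mathcal G_t$ like $\mathcal F_t$, with $\tilde\chi$ in place of $\chi$. For $\phi(\tau)=e^{i\xi\tau}$ we have $(\mathcal F_t\phi)_k=ib_k\hat\chi(\xi-\omega_k)e^{i(\xi-\omega_k)t}$ and

$$
\partial_t(\mathcal G_t\phi)_k=\begin{cases}(\mathcal F_t\phi)_k,&|\xi-\omega_k|\ge1,\\0,&|\xi-\omega_k|\le1/2.\end{cases}\tag{12}
$$

These identities apply term by term to absolutely convergent trigonometric series. The series $\mathcal Sd$ is of this kind whenever $|d|<\infty$.

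**Lemma 2.1.** *The following hold for every weight $m$, uniformly in $t$.*

*(a) We have*

$$
|\mathcal F_t\phi|_m\lesssim\|\phi\|_{m,(t-1,t)},\qquad|\mathcal G_t\phi|_m\lesssim\sup_\tau\|\phi\|_{m,I_\tau},\qquad\|\mathcal Sd\|_{m^+,J_t}\lesssim|d|_m.
$$

*(b) Solutions of (6) satisfy $f_{\rm hi}=\mathcal Sd(t)+\mathcal R_tR$ on $J_t$, where $\mathcal R_t$ is linear and*

$$
\|\mathcal R_tR\|_{m^+,J_t}\lesssim\|R\|_{m,(t-5,t)}.
$$

*(c) Solutions of (6) satisfy $|d(t)|_m\lesssim\|F\|_{m^+,J_t}$.*

*Proof.* Let $\psi\in C_c^\infty$. The kernel $m(\omega_k)\hat\psi(\omega_k-\xi)/m(\xi)$ is $O(\langle\omega_k-\xi\rangle^{-2})$, uniformly under translations of $\psi$. Schur's test gives

$$
\sum_km(\omega_k)^2|\widehat{\psi\phi}(\omega_k)|^2\lesssim\|\phi\|_m^2 .
$$

Since $\omega_kb_k^2\asymp1$, this is the first bound in (a). The second follows by splitting $\tilde\chi$ with a partition of unity. The third is the dual of the displayed inequality for the weight $1/m^+$.

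For (b), let $X_t=X(\cdot-t+5)$. By (10), for $\tau\in J_t$,

$$
e^{-i\omega_k\tau}c_k(\tau)-d_k(t)=ib_k\int\big(\mathbf 1_{\tau'<\tau}-X(t-\tau')\big)e^{-i\omega_k\tau'}(X_tR)(\tau')\,d\tau'.
$$

We could insert $X_t$ because the bracket vanishes for $\tau'<t-4$. Hence

$$
\mathcal R_tR=G_{\rm hi}*(X_tR)-\mathcal Se,
$$

where $e_k$ is $ib_k$ times the Fourier transform of $X(t-\cdot)X_tR$ at $\omega_k$. The first term gains one derivative, and the second is estimated as in (a).

For (c), note that $d(t)$ depends only on the restriction of $F$ to $(t-3,t)$. We may therefore replace $F$ by $F^\sharp=X(\cdot-t+4)F$. The new solution starts from rest, so $d_k(t)$ is $ib_k$ times the Fourier transform of $X(t-\cdot)\mathcal DF^\sharp$ at $\omega_k$. We conclude as in (a). ∎

## 3 Polynomial stabilization

In this section the coupling is nondegenerate.

### 3.1 The control law

We treat $y$ as the control, using the flatness parametrization of [12]. If $y$ is Gevrey of order $3/2$ and flat at the initial time, then

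$$
z(t,x)=\sum_{j\ge0}y^{(j)}(t)\frac{x^{2j}}{(2j)!},\qquad u(t)=z_x(t,1), \tag{13}
$$

solves the heat part of (1) from rest, with trace $y$. Moreover, the bounds $|y^{(j)}(t)|\le C^{j+1}j!^{3/2}\epsilon$ imply $\|z(t)\|_{L^2}+|u(t)|\lesssim\epsilon$.

**Stopping signals.** Let $\mathsf w$ be a wave state in the span of the modes $k\le K$. The function $F$ of its free evolution under (6) is an exponential polynomial. Put

$$
v_{\mathsf w}=\mathcal D\big((1-X)F\big).
$$

This input is Gevrey of order $3/2$, supported in $(0,3)$, and linear in $\mathsf w$ once we normalize $F(0)=0$. It steers (6) from $\mathsf w$ at time $0$ to rest at time $3$.

A Dirac input creates the low state $\mathsf w_*=(0,-\sum_{k<K}\phi_k(0)\phi_k)$. We set $\lambda=-v_{\mathsf w_*}$. The input $-\lambda$ cancels this state and leaves the high modes at rest at time $3$. Therefore

$$
\Gamma:=G_{\rm lo}-G_{\rm lo}*\lambda\ \text{ is supported in }[0,3],\qquad\hat\lambda(\omega_k)=0\quad(k\ge K). \tag{14}
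$$

Starting from a time origin at which $z=0$, we apply

$$
y=v-\lambda*(\mathbf 1_{t>0}Q). \tag{15}
$$

The convolution prevents the nonlinear term from accumulating in the low modes, including the unstable one. Equations (3) and (15) form a Volterra system. It has a unique local solution by contraction, and the solution continues as long as $y$ stays bounded. The function $y$ is Gevrey whenever $v$ is.

On $[0,30]$ we take $v=v_{\mathsf w}$, where $\mathsf w$ is the low part of the state at time $0$. After time $30$, the signal $v$ consists of consecutive *operations* of two kinds. We denote by $[t_0,t_1]$ the time interval of an operation.

**Pulse of index $n\ge K$ and amplitude $\epsilon$.** Its duration is $T=n/\epsilon$. We take $v=\mathcal Dq$, where

$$
q(t)=2\operatorname{Re}\big(\eta(t)e^{i\Omega_nt}\big),\qquad\eta(t)=\frac\zeta T\,\chi\Big(\frac{t-t_0}T\Big).
$$

To choose $\zeta\in\mathbb C$, let $U(t)$ be the flow, starting at $t_0$, of the system

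$$
d_{n+1}'=ib_nb_{n+1}\sigma_n\eta\,d_n,\qquad d_n'=ib_nb_{n+1}\overline{\sigma_n\eta}\,d_{n+1}, \tag{16}
$$

with all other coordinates constant. This flow preserves $|d_n|^2+|d_{n+1}|^2$. Write $b_nb_{n+1}\sigma_n\zeta=\vartheta e^{i\varphi}$ and $U=U(t_1)$. Then

$$
(Ud)_{n+1}=\cos\vartheta\,d_{n+1}+ie^{i\varphi}\sin\vartheta\,d_n.
$$

We choose $\vartheta\in[0,\pi/2]$ and $\varphi$ so that $(Ud(t_0))_{n+1}=0$. By (8) and (9), $|\zeta|\lesssim n$. Hence $\eta$ has size $\epsilon$ and $\eta'$ has size $\epsilon^2/n$.

**Stop.** Its duration is $30$. We take $v=v_{\mathsf w}(\cdot-t_0)$, where the only nonzero coordinate of $\mathsf w$ is $c_K=e^{i\omega_Kt_0}d_K(t_0)$. For a stop, $U$ denotes the map that sets the coordinate $K$ to zero.

From now on $q$ is the sum of the functions $q$ of all the pulses, and $v_{\rm st}$ is the sum of the stopping signals. In this section, $d$ denotes the averaged amplitudes of the solution of (6) generated by $F-q$. At the endpoints of each operation they coincide with those of $w$. For $t\ge30$, we have

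$$
d'=\mathcal F_t(v_{\rm st}+Q-\lambda*Q). \tag{17}
$$

By (14), the low part of this solution is $\Gamma*Q$ plus a smooth term, which vanishes when no stopping signal is acting. Lemma 2.1(b) then gives, on $J_t$,

$$
f=\mathcal Sd(t)+q-q(\cdot-2)+\ell_t+e_t,\qquad\|e_t\|_{m^+,J_t}\lesssim\|Q\|_{m,(t-8,t)}. \tag{18}
$$

Here $\ell_t=0$ during a pulse, and $\ell_t$ has size $|d_K(t_0)|$ during a stop.

### 3.2 The effect of one operation

We follow two norms at once. Let $0<\epsilon\le\delta\le A$, and consider either of the following settings.

- **(G)** The coupling is general, $m_0=1$, $m=m_M$ and $\epsilon=\delta$.
- **(A)** We have $h(f)=af$ and $g(f)=1+\kappa f$ for all $f$, so that $Q=\kappa yf$. The weights $m_0$ and $m$ are bounded. The positivity of $g$ is not needed here.

Define

$$
[d]=\max\Big(\frac{|d|_{m_0}}\delta,\frac{|d|_m}A\Big),\qquad[\phi]_I=\max\Big(\frac{\|\phi\|_{m_0^+,I}}\delta,\frac{\|\phi\|_{m^+,I}}A\Big).
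$$

Let $[d]^+$ be defined like $[d]$, with the weights $m_0^+$ and $m^+$. We use three rules.

- If $\phi$ has size $\epsilon'$, then $[\phi]\lesssim\epsilon'/\delta$ and $[\phi\psi]\lesssim\epsilon'[\psi]$.
- The function $\lambda*\psi$ has size $\delta[\psi]$, with Gevrey bounds of order $3/2$. The norm of $\psi$ is taken on an interval that starts three units earlier.
- In setting (G), inequality (5) gives $[\phi\psi]\lesssim\delta[\phi][\psi]$.

**Lemma 3.1.** *There are constants $\theta_0,C>0$, independent of $n,\epsilon,\delta,A$ and $M$, with the following property. Let $\theta\le\theta_0$. Consider a pulse with $n^2\epsilon+n\delta\le\theta$, or a stop with $\epsilon=\delta\le\theta$. Assume that*

$$
[d(t_0)]\le1,\qquad[Q]_{(t_0-10,t_0)}\le\min(\theta,\epsilon/\delta). \tag{19}
$$

*Then the solution exists up to $t_1$, and*

$$
[d(t_1)-Ud(t_0)]\le C\theta,\qquad[Q]_{(t_1-10,t_1)}\le C\epsilon. \tag{20}
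$$

*During the operation, $[f]_{I_t}\le C$ and $|y(t)|+\|z(t)\|_{L^2}+|u(t)|\le C\epsilon$. For a stop in setting (A), the second bound in (20) improves to $C\epsilon^2$.*

*Proof.* **Step 1: A priori bounds.** Fix a large constant $C_1$. We work on the maximal interval starting at $t_0$ on which

$$
[d(t)]\le C_1,\qquad[Q]_{I_t}\le2\epsilon/\delta .
$$

Both quantities are continuous in $t$, because the weights are bounded. On this interval, (15) shows that $y$ has size $\epsilon$ on $J_t$, with the Gevrey bounds required in (13). Then (18) gives $[f]_{J_t}\lesssim1$, and (7) gives

$$
[Q]_{J_t}\lesssim\epsilon. \tag{21}
$$

Since $\delta$ is small, this improves the assumed bound on $Q$. The estimates on $d$ below improve the other assumed bound when $\theta_0$ is small. The maximal interval is therefore the whole operation.

**Step 2: Stops.** By (17), (19) and (21), we have $[d'-\mathcal F_tv]\lesssim\theta$. The partial integrals of $\mathcal F_tv$ are bounded in $[\cdot]$ independently of $C_1$. By the choice of $v$, its total integral has coordinates

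$$
ib_k\hat v(\omega_k)=-d_K(t_0)\mathbf 1_{k=K}.
$$

This proves (20). For $t\ge t_0+15$, the function $y=-\lambda*Q$ has size $\epsilon^2$ on $J_t$. In setting (A) this gives $[Q]_{J_t}\lesssim\epsilon^2$.

**Step 3: Reduction of a pulse to a quadratic equation.** On $[t_0,t_0+10]$ we have $\eta=0$ and $[d']\lesssim\theta$. So let $t\ge t_0+10$. Then (17) and (21) give

$$
[d']^+\lesssim\epsilon. \tag{22}
$$

Freeze the amplitudes at time $t$, and define the following functions of $\tau\in\mathbb R$:

$$
p=\mathcal Sd(t),\qquad q^\circ=2\operatorname{Re}\big(\eta(t)e^{i\Omega_n\tau}\big),\qquad f^\circ=p+q^\circ-q^\circ(\cdot-2),
$$

$$
P=\kappa(\mathcal Dq^\circ)f^\circ+\gamma(f^\circ)^2.
$$

On $J_t$, the function $y-\mathcal Dq^\circ$ has size $\epsilon\delta$. Also $[f-f^\circ]_{J_t}\lesssim\epsilon$, by (18). Thus (7) and the three rules give $[Q-P]_{J_t}\lesssim\epsilon\delta$. Here we use that in setting (A) there are no cubic terms and $\gamma=0$. It follows that

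$$
d'=\mathcal F_t(P-\lambda*P)+O(\epsilon\delta).
$$

Here and below, $O(\cdot)$ refers to the norm $[\cdot]$. The same rules and (22) give

$$
\sup_\tau[P]_{I_\tau}\lesssim\epsilon,\qquad\sup_\tau[\partial_tP]_{I_\tau}\lesssim\epsilon\delta. \tag{23}
$$

**Step 4: Removal of the nonresonant terms.** The function $P$ is the sum of three parts:

- the term $\gamma p^2$, with frequencies $\pm\omega_i\pm\omega_j$;
- a term with frequencies $0$ and $\pm2\Omega_n$;
- the product $2\operatorname{Re}(\sigma_n\eta(t) e^{i\Omega_n\tau})\,p$.

By (8), the frequencies of the first two parts lie at distance more than $1$ from every $\omega_k$. The same holds for those of the third part, except for $\omega_{k-1}+\Omega_n$ and $\omega_{k+1}-\Omega_n$, which lie within $2/5$ of $\omega_k$.

Put $\mathsf N=\mathcal G_t(P-\lambda*P)$. By (12) and (23), we have $[\mathsf N]\lesssim\epsilon$ and

$$
(d-\mathsf N)'=\sum_{j\ge K}H_jd+O(\epsilon\delta).
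$$

With $\Delta_j=\Omega_n-\Omega_j$, the only nonzero coordinates of $H_jd$ are

$$
\begin{aligned}
(H_jd)_{j+1}&=ib_jb_{j+1}\,\sigma_n\eta\;\hat\chi(\Delta_j)\big(1-\hat\lambda(\omega_{j+1}+\Delta_j)\big)e^{i\Delta_jt}d_j,\\
(H_jd)_j&=ib_jb_{j+1}\,\overline{\sigma_n\eta}\;\hat\chi(-\Delta_j)\big(1-\hat\lambda(\omega_j-\Delta_j)\big)e^{-i\Delta_jt}d_{j+1}.
\end{aligned}
$$

By (14), $H_n$ is exactly the matrix of (16).

**Step 5: Removal of the other transitions.** Let $\mathcal B(t)$ be obtained from $\sum_{j\ne n}H_j$ by dividing each factor $e^{\pm i\Delta_jt}$ by $\pm i\Delta_j$. By (9),

$$
\frac{b_jb_{j+1}}{|\Delta_j|}\lesssim\frac{jn^2}{j+n}\le\min(n^2,nj).
$$

The bound $n^2$ gives $[\mathcal Bd]\lesssim n^2\epsilon$. The bound $nj$ and (22) give

$$
[\mathcal Bd']\lesssim n\epsilon[d']^+\lesssim n\epsilon^2 .
$$

Differentiating $\eta$ in $\mathcal B$ also contributes $O(n\epsilon^2)$. Finally, $H_n$ has norm $O(\epsilon/n)$. Therefore $\tilde d=d-\mathsf N-\mathcal Bd$ satisfies

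$$
[\tilde d-d]\lesssim n^2\epsilon,\qquad\tilde d'=H_n\tilde d+O(\epsilon\delta+n\epsilon^2).
$$

The operators $U(t)^{\pm1}$ rotate two neighbouring coordinates, so they are bounded in $[\cdot]$ independently of $C_1$. Duhamel's formula over a time at most $n/\epsilon$ now yields

$$
[d(t)-U(t)d(t_0)]\lesssim\theta+n\delta+n^2\epsilon\lesssim\theta.
$$

This closes the argument of Step 1 and proves (20). ∎

### 3.3 Reaching a neighbourhood of the equilibrium

**Lemma 3.2.** *Let $r\ge1$ and let $\mathbf Z^0$ be $r$-regular. There is $\rho\ge1$ such that the following holds for arbitrarily small $\delta_0>0$. After a preliminary control and a shift of the time origin, we have $z(0)=0$, and the law (15) gives*

$$
\begin{aligned}
|d(30)|&\le\tfrac12\delta_0,&\qquad\|Q\|_{H^1(20,30)}&\le\delta_0^2,\\
|d(30)|_{m_M}&\le\tfrac12\rho M^{s-r},&\|Q\|_{m_M^+,(20,30)}&\le\delta_0\rho M^{s-r}
\end{aligned}\tag{24}
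$$

*for all $M\geq1$. For the small data of Theorem 1.6, (24) holds instead with $\delta_0=\rho=C\varrho$, and $\|\mathbf Z\|_{\mathcal X}+|u|\lesssim\varrho$ up to time $30$.*

*Proof.* The heat component is null controllable in any positive time with $L^2$ controls [10]. Steer it to zero at time $1$, and let $F^0$ correspond to $u=0$ afterwards. Put $F^*=(1-X(\cdot-2))F^0$ and $f^*=F^*-F^*(\cdot-2)$. For $t>1$, the function $F^*$ solves (3) with input

$$
y^*=-\frac{(F^*)'+(F^*)'(\cdot-2)+h(f^*)}{g(f^*)}.
$$

By Proposition 1.3, $y^*\in B^r$. Its support lies in $(2,5)$.

The mollifications $y_j=y^**j\chi(j\,\cdot)$ are Gevrey and supported in $(2,6)$, so (13) realizes them. They are bounded in $B^r$ and converge to $y^*$ in $L^2$. By Gronwall's lemma, the corresponding $F_j$ converge to $F^*$ in $H^1_{\rm loc}$. By Lemma A.1 they are bounded in $B^{r+1}_{\rm loc}$.

Take $t=10$ as the new origin. Then $z=0$ on $[-4,0]$, and $F$ is bounded in $B^{r+1}(-4,0)$ while being as small as we wish in $H^1(-4,0)$.

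Now apply (15) on $[0,30]$. The signal $v$ is linear in the state at time $0$, and $Q$ is quadratic. Gronwall's lemma and a continuity argument show that $\|F\|_{H^1(-4,30)}$ and the size of $y$ are $O(\|F\|_{H^1(-4,0)})$. Lemma A.1 bounds $F$ in $B^{r+1}(-4,30)$. Then Lemma 2.1(c), (4), (5) and (7) give (24), after multiplying $\rho$ and $\delta_0$ by a fixed constant.

For the small data, use no preliminary control and normalize $F(0)=0$. The restriction of $F$ to $(-2,0)$, extended by zero, has norm $O(\varrho)$ in $H^{r+1}(\mathbb R)$. With this extension, and with $f=0$ for $t<0$, the first equation in (3) holds on $(-1,2)$. The proof of Lemma A.1 gives $\|F\|_{B^{r+1}(-2,2)}\lesssim\varrho$. Take $t=2$ as the new origin and conclude as above. ∎

### 3.4 The decay rates

A *sweep of height $N$* consists of the pulses $n=N-1,N-2,\dots,K$, followed by a stop. Let $d^{\rm in}$ be the value of $d$ at its beginning. We call $d(t_1)-Ud(t_0)$ the *error* of an operation. Let $\mathcal E_k$ be the sum of the moduli of the $k$-th coordinates of the errors made so far in the sweep.

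The map $U$ of the pulse $n$ sets the coordinate $n+1$ to zero, and no later map $U$ in the sweep changes that coordinate. Hence

$$
\begin{aligned}
|d_k|&\le|d_k^{\rm in}|+\mathcal E_k&&\text{before the pulse } n,\text{ for }k\ne n+1,\\
|d_k|&\le\mathbf 1_{k>N}|d_k^{\rm in}|+\mathcal E_k&&\text{at the end of the sweep.}
\end{aligned}\tag{25}
$$

Each $U$ either moves mass to a lower index or deletes it. Consequently

$$
|Ud(t_0)|_m\le|d(t_0)|_m\quad\text{if }\xi m(\xi)^2\text{ is nondecreasing on }(0,\infty). \tag{26}
$$

We also note that, by (2) and the second form of (3),

$$
\|\mathbf Z(t)\|_{\mathcal X}\lesssim\|f\|_{H^1(I_t)}+\|y\|_{L^2(I_t)}+\|z(t)\|_{L^2} \tag{27}
$$

as long as $f$ stays bounded.

*Proof of Theorem 1.6.* Necessity is Theorem 1.7, which is proved in Section 4. For sufficiency we start from (24). For $j\ge0$, put

$$
\delta_j=2^{-j}\delta_0,\qquad N_j=\big\lceil C_*(\rho/\delta_j)^{1/r}\big\rceil,
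$$

where $C_*>K+1$ is a large constant. Stage $j$ is a sweep of height $N_j$ with amplitude $\delta_j$. We apply Lemma 3.1 in setting (G), for every $M$, with

$$
\epsilon=\delta=\delta_j,\qquad A=\rho M^{s-r},\qquad\theta=N_j^2\delta_j.
$$

The errors of stage $j$ add up to at most $CN_j^3\delta_j$ in the norm $[\cdot]$. Since $r>3$,

$$
\sum_jN_j^3\delta_j\lesssim C_*^3\,(\rho^3\delta_0^{\,r-3})^{1/r}.
$$

By Lemma 3.2 we may assume that $\rho^3\delta_0^{\,r-3}$ is so small that $\theta\le\theta_0$ at every stage and $C\sum_jN_j^3\delta_j\le1/8$.

We check by induction that (19) holds at every operation, and that $|d|\le\delta_j/2$ at the beginning of stage $j$. By (26) and the bound on the errors, at the endpoints of all operations of stage $j$ we have

$$
|d|_{m_M}\le\rho M^{s-r},\qquad|d|\le\delta_j .
$$

This is the first half of (19). Next, (20) or (24) gives $[Q]\lesssim\delta_j$, including at a change of stage. This is at most $\theta$ if $C_*$ is large, which is the second half.

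Finally, since $\omega_k\geq k$,

$$
|\mathbf 1_{k>N}d^{\rm in}|\le N^{-s}|d^{\rm in}|_{m_N}\le\rho N^{-r}. \tag{28}
$$

By (25), at the end of stage $j$ we have $|d|\le\delta_j/8+\delta_j/8=\delta_{j+1}/2$. This completes the induction.

Lemma 3.1 and (27) give $\|\mathbf Z(t)\|_{\mathcal X}+|u(t)|\lesssim\delta_j$ throughout stage $j$. This stage ends before the time

$$
C\sum_{i\le j}\frac{N_i^2}{\delta_i}\lesssim\rho^{-1}(\rho/\delta_j)^{(r+2)/r}.
$$

Hence $\delta_j\lesssim\rho(1+\rho t)^{-r/(r+2)}$ for every $t$ in stage $j$. This proves both the general statement and the one for small data. ∎

*Proof of Theorem 1.8.* Here $r=1$ and $s=3$. We start from (24) and run the construction for the globally affine law. We check at the end that $f$ stays in the interval where this law agrees with the given one.

**Step 1: Choice of the parameters.** Fix $0<\nu\le1/4$. We perform sweeps of heights $N=2^jN_0$, $j\geq0$, with pulse amplitude $\epsilon=N^{-3-\nu}$. We first choose $N_0$ large in terms of $\rho$ and $\nu$, and then $\delta_0$ small. Implicit constants may depend on $\rho$ and $\nu$, but not on $N_0$. Put

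$$
m_0=\langle\xi\rangle^{-4},\qquad m_*=\langle\xi\rangle^{-1/2},\qquad\alpha=4\rho N^{-3/2}.
$$

We claim that $|d|_{m_M}\le\rho M^2$ at the endpoints of every operation, and that each sweep begins with

$$
|d^{\rm in}|_{m_0}\le N^{-9/4},\qquad|d^{\rm in}|_{m_*}\le\alpha. \tag{29}
$$

For the first operation, these bounds and (19) follow from (24) when $\delta_0$ is small.

We apply Lemma 3.1 in setting (A), with $(m,A)=(m_*,4\alpha)$ and with $(m,A)=(m_M,\rho M^2)$. For the pulse $n$ we take

$$
\delta=\delta^{(n)}:=2(N^{-9/4}+\alpha n^{-7/2}),\qquad\theta=N^2\epsilon+n\delta^{(n)}.
$$

For the stop we take $\epsilon=\delta=\theta=4\alpha$. Summing over the operations of the sweep gives

$$
\sum\theta\lesssim N^{-\nu},\qquad\sum\theta\delta\lesssim N^{-9/4-\nu}+\alpha N^{-1-\nu}+\alpha^2\lesssim N^{-9/4-\nu}. \tag{30}
$$

**Step 2: The induction.** Inequality (26) applies to $m_*$ and to $m_M$. The first sum in (30) therefore keeps $|d|_{m_*}\le2\alpha$ during the sweep. It is summable over the sweeps, so it also keeps $|d|_{m_M}\le\rho M^2$.

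Before the pulse $n$, the coordinate $n+1$ contributes at most $2\alpha n^{-7/2}$ to $|d|_{m_0}$. By (25) and the second sum in (30), the other coordinates contribute at most $2N^{-9/4}$. Thus $|d|_{m_0}\le\delta^{(n)}$. Before the stop, $|d|_{m_0}\le|d|_{m_*}\le2\alpha$. This is the first half of (19).

After a pulse we have $[Q]\lesssim N^{-3-\nu}$. Since $\delta$ increases along the sweep, this gives the second half of (19) for the next operation. After the stop we have $[Q]\lesssim\alpha^2$. In the normalization of the next pulse this becomes $[Q]\lesssim N^{-9/4}$, while $\min(\theta,\epsilon/\delta)\gtrsim N^{-1-\nu}$. So (19) holds there as well.

At the end of the sweep, (25), (28) and (30) give

$$
|d|_{m_0}\le\rho N^{-5}+CN^{-9/4-\nu},\qquad|d|_{m_*}\le\rho N^{-3/2}+CN^{-\nu}\alpha.
$$

For large $N_0$, this is (29) with $2N$ in place of $N$.

**Step 3: The rate.** During the sweep, Lemma 3.1 and (4) give $\|f\|_{H^{1/2}(I_t)}\lesssim N^{-3/2}$ and $\|f\|_{B^2(I_t)}\lesssim1$. By interpolation, $\|f\|_{H^1(I_t)}\lesssim N^{-1}$. In particular, $f$ stays where $g$ and $h$ are affine if $N_0$ is large.

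By (27), $\|\mathbf Z(t)\|_{\mathcal X}\lesssim N^{-1}$. The sweep lasts $O(N^{5+\nu})$, so $\|\mathbf Z(t)\|_{\mathcal X}=O(t^{-1/(5+\nu)})$. Since $\nu$ is arbitrarily small, the theorem follows. ∎

## 4 Optimality of the rate

A smooth real coefficient can move energy across the frequency $k$ only at a rate of order $k^{-2}$. The next lemma expresses this.

**Lemma 4.1.** *Let $m=m_M$ and let $V$ be a real function. If $V$ has size $\epsilon$ on $(t-1,t)$, then, uniformly in $M$,*

$$
|\operatorname{Re}\langle\mathcal F_t(V\mathcal Sd),d\rangle_m|\lesssim\epsilon|d|_{m^-}^2.
$$

*The same holds for $\mathcal G_t$ if $V$ has size $\epsilon$ on $\mathbb R$.*

*Proof.* Let $\Psi$ be $\chi(t-\cdot)V$ or $\tilde\chi(t-\cdot)V$. It is real, and $|\hat\Psi(\xi)|\le C_l\,\epsilon\langle\xi\rangle^{-l}$ for all $l$. With $\mu_k=\omega_km(\omega_k)^2$, the scalar product equals

$$
i\sum_{j,k}\mu_kb_jb_k\Big(\hat\Psi(\omega_k-\omega_j)d_j+\hat\Psi(\omega_k+\omega_j)\bar d_j\Big)\bar d_k.
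$$

The second kernel decays rapidly in both indices, so its contribution satisfies the required bound. The matrix $\hat\Psi(\omega_k-\omega_j)$ is Hermitian. The real part of the first contribution is therefore

$$
\frac i2\sum_{j,k}(\mu_k-\mu_j)b_jb_k\hat\Psi(\omega_k-\omega_j)d_j\bar d_k.
$$

Since $|\log(\mu_k/\mu_j)|\le(2s+1)|\log(\omega_k/\omega_j)|$, we have

$$
|\mu_k-\mu_j|\,b_jb_k\lesssim\langle k-j\rangle^{C}\,\frac{\sqrt{\mu_j\mu_k}}{\omega_j\omega_k}.
$$

Schur's test concludes the proof. ∎

*Proof of Theorem 1.7.* We propagate regularity backwards from $t=+\infty$.

**Step 1: Setting.** The even extension of $z$ solves the heat equation on $(-1,1)$. Interior regularity gives

$$
|y^{(j)}(t)|\le C_j\sup_{[t-1,t]}\|z\|_{L^2},\qquad t\ge1, \tag{31}
$$

whatever the control is.

Replace $w(t)$ and $y(t)$ by $w(-t)$ and $y(-t)$. They still satisfy (6) and (7). Let $d$ be the averaged amplitudes of this reversed solution, and put $\delta=\delta(t)=|t|^{-r/(r+2)}$. We work with $t\le-t_0$, where $t_0$ is large. On $(t-5,t)$, the function $y$ has size $\delta$ and $\|f\|_{H^1}\lesssim\delta$. Also $|d(t)|\lesssim\delta$. Constants may depend on the trajectory, but not on $t$, $t_0$ or $M$.

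Fix $m=m_M$ and set

$$
A=1+\sup_{t\le-t_0}\big(|d(t)|_m+\|f\|_{m^+,I_t}\big).
$$

This is finite because $m$ is bounded. Our aim is to prove $A\lesssim M^{s-r}$.

**Step 2: Decomposition.** By (5) and (7), on $(t-5,t)$ we have $\|Q\|_{H^1}\lesssim\delta^2$ and $\|Q\|_{m^+}\lesssim\delta A$. On $J_t$, the function $f_{\rm lo}$ is the sum of $G_{\rm lo}*(X_tR)$ and a free low-mode solution of size $\delta$. Apply this and Lemma 2.1(b) to $R=y+Q$. With $p=\mathcal Sd(t)$, we obtain on $J_t$

$$
f=p+\ell+e,\qquad\ell\text{ of size }\delta,\qquad\|e\|_{H^1}\lesssim\delta^2,\qquad\|e\|_{m^+}\lesssim\delta A. \tag{32}
$$

It follows that

$$
Q=\gamma p^2+Vp+Q_1,\qquad V=\kappa y+2\gamma\ell,\qquad\|Q_1\|_{m^+,J_t}\lesssim\delta^2A.
$$

The function $V$ is real and has size $\delta$.

Put $\mathsf N=\gamma\mathcal G_t(p^2)$ and $\tilde d=d-\mathsf N$. We have $|\mathsf N|\lesssim\delta^2$ and $|\mathsf N|_m\lesssim\delta A$. Together with (32), this gives

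$$
A\lesssim1+\sup_{t\le-t_0}|\tilde d(t)|_m, \tag{33}
$$

once $t_0$ is large enough, independently of $M$.

By (8), the frequencies of $p^2$ lie at distance more than $1$ from every $\omega_k$. Hence (11) and (12) yield

$$
\tilde d'=\mathcal F_ty+\mathcal F_t(Vp)-2\gamma\,\mathcal G_t(p\,\mathcal S\mathcal F_ty)+E, \tag{34}
$$

where $E=\mathcal F_tQ_1-2\gamma\mathcal G_t(p\,\mathcal S\mathcal F_tQ)$. By (5) and Lemma 2.1(a), $|E|_{m^+}\lesssim\delta^2A$.

**Step 3: The energy inequality.** Put $A_-=A^{1-1/s}\delta^{1/s}$. Since $m^-\le m^{1-1/s}$, Hölder's inequality gives

$$
|d|_{m^-}\lesssim A_-,\qquad|\mathsf N|_{m^-}\lesssim\delta A_-.
$$

Take the real part of the scalar product of (34) with $\tilde d=d-\mathsf N$. The terms are estimated as follows.

- The first contributes $O(\delta^2)$, because $y$ has size $\delta$ and $|\tilde d|\lesssim\delta$.
- The next two, paired with $d$, contribute $O(\delta A_-^2)$ by Lemma 4.1. Indeed, $\mathcal S\mathcal F_ty$ is real and has size $\delta$ on $\mathbb R$.
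- These two terms are $O(\delta A)$ in the norm $|\cdot|_{m^+}$. Paired with $\mathsf N$, they contribute $O(\delta^2AA_-)$.
- The term $E$ contributes $O(\delta^2AA_-)$.

Since $r\ge1$, we have $\delta^2\le\delta^{1+1/r}$. Therefore

$$
\Big|\frac d{dt}|\tilde d|_m^2\Big|\lesssim1+\delta^{1+2/s}A^{2-2/s}+\delta^{1+1/r+1/s}A^{2-1/s}. \tag{35}
$$

**Step 4: Conclusion.** Let $T=M^{r+2}$ and $\Lambda=M^{s-r}=M^{r+1}$. For $t\le-\max(T,t_0)$ we have $|\tilde d|_m\lesssim M^s\delta\le\Lambda$. Moreover,

$$
T\le\Lambda^2,\qquad\int_{-T}^0\delta^{1+2/s}\,dt\lesssim\Lambda^{2/s},\qquad\int_{-T}^0\delta^{1+1/r+1/s}\,dt\lesssim\Lambda^{1/s}.
$$

If $T>t_0$, integrate (35) starting from $-T$. In all cases, (33) gives

$$
A^2\lesssim\Lambda^2+\Lambda^{2/s}A^{2-2/s}+\Lambda^{1/s}A^{2-1/s}.
$$

By Young's inequality, $A\lesssim M^{s-r}$ uniformly in $M$.

Return to the original time. By (4), $f\in B^{r+1}_{\rm loc}(t_0,\infty)$. The second form of (3) gives the same regularity for $F$. Proposition 1.3 shows that $\mathbf Z^0$ is $r$-regular. ∎

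## A Proof of Propositions 1.3 and 1.4

We use the standard facts that, for $r\ge1$, the space $B^r$ on a bounded interval is an algebra and is preserved by composition with smooth functions.

**Lemma A.1.** *Let $r\ge1$. Let $F\in H^1(t_0-2,t_1)$ solve (3) on $(t_0,t_1)$, with $y\in B^r(t_0,t_1)$. Suppose that $F\in B^{r+1}(I)$ for some subinterval $I$ of length greater than $2$. Then*

$$
\|F\|_{B^{r+1}(t_0-2,t_1)}\le C(E)E,\qquad E=\|F\|_{B^{r+1}(I)}+\|y\|_{B^r},
$$

*where $C(\cdot)$ is nondecreasing and depends on the intervals.*

*Proof.* On $(I+2)\cap(t_0,t_1)$, the first equation in (3) is an ordinary differential equation for $f$ with data in $B^r$. The values of $f$ on $I\cap(I+2)$ are $O(E)$, so Gronwall's lemma bounds $f$ in $H^1$.

If $f\in B^{r'}$ with $r'\ge1$, the equation gives $f\in B^{\min(r',r)+1}$. After finitely many steps, $f\in B^{r+1}$. The bound has the stated form because $h(0)=0$. Thus $F=f+F(\cdot-2)$ is in $B^{r+1}$ on this interval, which overlaps $I$.

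The second equation in (3) and the identity $F(\cdot-2)=F-f$ extend the regularity to the left in the same way. We iterate. ∎

*Proof of Proposition 1.3.* By local regularity for the evenly extended heat equation, $y\in C^\infty[0,\infty)$, and its Taylor series at $0$ does not depend on $u$. In view of Lemma A.1, it remains to show that the property $F\in B^{r+1}(-2,1)$ does not depend on $u$.

Suppose that it holds for one control, and let $(\tilde F,\tilde y)$ correspond to another. Extend $F'(\cdot-2)$ from $(0,1)$ to an element of $B^r(-1,1)$. Extend $y$ and $\tilde y$ smoothly, by the same function on $(-1,0)$. Solve the first equation in (3) on $(-1,1)$ for each of them, with $f(0)=w^0(0)$.

Both solutions belong to $B^{r+1}(-1,1)$, and they agree for $t<0$. Their difference equals $F-\tilde F$ on $(-1,1)$. Hence $\tilde F\in B^{r+1}(-2,1)$. ∎

*Proof of Proposition 1.4.* Here $R=y$, and by (31) all derivatives of $y$ are bounded on $[1,\infty)$. By (11), $|d_k'(t)|\le C_lk^{-2l}$ for all $l$ and all $t\ge2$. Integrating from $10$ to $10+k^l$ gives

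$$
|d_k(10)|\le C_lk^{-l}+Ck^{-l\beta}.
$$

So $d(10)$ decays faster than any power of $k$. By Lemma 2.1(b), $f_{\rm hi}$ is smooth on $(6,10)$, and $f_{\rm lo}$ is smooth because $y$ is. By (3), $F$ is smooth on $(6,10)$. Proposition 1.3 concludes the proof. ∎
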